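# The Shortest Horizon for Long-Term Prediction Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Prediction intervals for time-aggregates are justified by a quenched central limit theorem, which holds the forecast origin fixed. We let the origin $n$ move and ask for which horizons $m_n$ the coverage, given the data, converges almost surely to the nominal level. For errors with $q>2$ moments and cumulative functional dependence $O(j^{-\chi})$, we find a necessary and sufficient condition. For $m_n\asymp n^c$ it reads $c\ge\max\{2/q,\,1/(1+q\chi)\}$. When it holds, intervals that ignore the current state of the process are valid. When it fails, no forecasting rule is valid over the class. The positive result carries over to quantiles of rolling sums and to LASSO residuals.

*Keywords:* conditional coverage, quenched CLT, forward estimation, functional dependence, LASSO, time-aggregation

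## 1. Introduction

A prediction interval (p.i.) is issued by someone who has seen the past, so the coverage that matters is the coverage given that past. Consider the model
$$y_i=x_i^T\beta+e_i \tag{1.1}$$
with stationary errors, and the task of predicting $y_{n+1}+\dots+y_{n+m}$ at date $n$. Zhou et al. (2010) proposed two p.i.'s, one from a normal approximation and one from quantiles of rolling sums of residuals. Karmakar, Chudý and Wu (n.d., 2022), hereafter KCW, carried them to the LASSO and to non-linear errors. Neither interval uses the current state of the errors. The reason offered is the quenched CLT of Wu and Woodroofe (2004): for almost every past up to time 0, the conditional law of $(e_1+\dots+e_m)/\sqrt m$ has the same normal limit.

A forecaster's origin does not stay at 0, and sooner or later it visits unusual states. If $e_i=\epsilon_i+\epsilon_{i-1}$, the next $m_n$ errors have conditional mean sum $\epsilon_n$, which may exceed $\sqrt{m_n}$ infinitely often. The growth rates in KCW limit how long the horizon may be. We ask how *short* it may be if the coverage is to be right at all late dates, and whether a rule that learns the dynamics could manage a shorter one.

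We answer both questions exactly, under the dependence measure of Wu (2005). The answer has three features.

- The horizon needed by the simple CLT interval is needed by every rule.
- Non-linearity has a price. Linear errors need only $m_n\gtrsim n^{2/q}$, while bounded non-linear errors in the same class can need a higher power of $n$.
- When dependence decays slowly, the criterion is a series test with a logarithmic factor. This factor decides the boundary exponent in favour of validity.

Quenched limit theorems are now known under weak projective conditions (Cuny and Merlevède, 2014; Dedecker et al., 2014), but they concern a fixed origin. A CLT uniform over starting points appears in a different model, random walks among random conductances (Gallesco and Popov, 2012). Moving windows are also known to change almost sure behaviour for ergodic averages (Bellow et al., 1990) and for i.i.d. sums, where the exponent $2/q$ is familiar (Lai, 1974). Recent conformal methods control marginal coverage (Zhai et al., 2026) or coverage given a covariate value (He and Yang, 2026) at one date.

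The closest negative result is due to Bailey (1976) and Ryabko (1988); see Györfi et al. (1998) and Morvai and Weiss (2005). It says that no estimator of the one-step conditional law is strongly consistent for all stationary ergodic processes. Our lower bound borrows Ryabko's idea of surprising the forecaster at the first visit to a rare state. Our theorem determines how much time-aggregation removes this obstruction. To our knowledge, that question has not been studied before.

Section 2 defines the intervals. Sections 3 and 4 give the results without and with covariates, and Section 5 discusses their scope. All proofs are in Appendix A.

## 2. Construction of prediction intervals

Throughout, $0<\alpha<1$, and $(m_n)$ is a non-decreasing sequence of integers with $m_n\ge2$. Write $S_{n,m}=e_{n+1}+\dots+e_{n+m}$ and $z_u=\Phi^{-1}(u)$.

### 2.1. Without covariates

Here $y_i=e_i$ has mean zero. Let $\hat Q_{n,m}(u)$ be the $u$-th empirical quantile of $S_{t,m}$, $0\le t\le n-m$. The two p.i.'s for $S_{n,m_n}$ are
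$$\text{(CLT)}\quad \pm z_{1-\alpha/2}\,\hat\sigma_n\sqrt{m_n},\qquad\qquad \text{(QTL)}\quad [\hat Q_{n,m_n}(\alpha/2),\ \hat Q_{n,m_n}(1-\alpha/2)].$$
Any strongly consistent estimator $\hat\sigma_n$ of the long-run standard deviation will do. For definiteness take
$$\hat\sigma_n=\frac{\hat Q_{n,l}(3/4)-\hat Q_{n,l}(1/4)}{2z_{3/4}\sqrt l},\qquad l=\lfloor\sqrt n\rfloor .$$

### 2.2. Many covariates

Let $\hat\beta$ minimize $n^{-1}\sum_{i\le n}(y_i-x_i^Tb)^2+\lambda_n|b|_1$. The LASSO p.i. is
$$\sum_{i=n+1}^{n+m_n}x_i^T\hat\beta\ +\ \text{the QTL interval of the residuals } y_i-x_i^T\hat\beta. \tag{2.1}$$

### 2.3. Validity along the path

A *rule* is any sequence of intervals $I_n$ depending measurably on $e_1,\dots,e_n$. Put $\mathcal G_n=\sigma(e_1,\dots,e_n)$ and
$$c_n=P(S_{n,m_n}\in I_n\mid\mathcal G_n).$$
The rule is *pathwise valid* if $c_n\to1-\alpha$ a.s. With covariates, the same definition is applied to $(y_i)$.

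This property protects a user who chooses the forecast date by looking at the data, for instance after a price spike. The coverage at a finite stopping time $\tau$ is $Ec_\tau$. For a pathwise valid rule it tends to $1-\alpha$ as $N\to\infty$, uniformly over $\tau\ge N$.

## 3. Asymptotic results without covariates

Let $e_i=H(\epsilon_i,\epsilon_{i-1},\dots)$ with i.i.d. innovations, and let $\mathcal F_n=\sigma(\epsilon_j:j\le n)$. For a function $F$ of the innovations, $F^{(j)}$ is its value when $\epsilon_j$ is replaced by an independent copy $\epsilon_j'$. Following Wu (2005), set
$$\delta_j=\|e_j-e_j^{(0)}\|_q,\qquad \Theta_j=\sum_{l\ge j}\delta_l .$$
For $q>2$ and $\chi>0$, let $\mathcal C(q,\chi)$ be the class of such processes with
$$Ee_0=0,\qquad \|e_0\|_q<\infty,\qquad \Theta_j=O(j^{-\chi}),\qquad \sigma^2:=\lim_m ES_{0,m}^2/m>0 .$$
In this class $S_{0,m}/\sqrt m\Rightarrow N(0,\sigma^2)$ (Hannan, 1979; Wu, 2005). Define
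$$\Delta_{n,m}=\sup_x\big|P(S_{n,m}\le x\sqrt m\mid\mathcal F_n)-\Phi(x/\sigma)\big| .$$
The quenched CLT *with moving origin* is the statement
$$\sup_{m\ge m_n}\Delta_{n,m}\to0\quad\text{a.s.} \tag{3.1}$$

### 3.1. Linear process

Let $e_i=\sum_{j\ge0}a_j\epsilon_{i-j}$ with centered innovations, so that $\delta_j$ is proportional to $|a_j|$.

**Theorem 3.1** (Linear errors). *Statement (3.1) holds for every linear process in $\mathcal C(q,\chi)$ if and only if $\liminf m_n/n^{2/q}>0$.*

Thus $\chi$ plays no role for linear errors. The only obstruction is a single large innovation.

### 3.2. Non-linear process

Put $\chi_0=1/2-1/q$. This is also the boundary in the Nagaev inequalities of Liu et al. (2013) and Wu and Wu (2016). Our horizon condition is
$$
\textbf{(H)}\qquad
\begin{cases}
\ \liminf_n m_n/n^{2/q}>0, & \text{if }\chi\ge\chi_0,\\[4pt]
\ \displaystyle\sum_n \frac{1}{m_n^{1+q\chi}(\log m_n)^{q/2}}<\infty, & \text{if }\chi<\chi_0 .
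\end{cases}
$$

**Theorem 3.2** (Shortest horizon). *For all $q>2$ and $\chi>0$, the following are equivalent.*

*(a) Condition (H) holds.*

*(b) Statement (3.1) holds for every process in $\mathcal C(q,\chi)$.*

*(c) The CLT interval is pathwise valid for every process in $\mathcal C(q,\chi)$.*

*(d) Some rule is pathwise valid for every process in $\mathcal C(q,\chi)$.*

For $m_n\asymp n^c$, condition (H) says $c\ge\max\{2/q,1/(1+q\chi)\}$, with equality allowed. Below the threshold, the coverage comes arbitrarily close to 0 or to 1.

**Theorem 3.3** (Failure of every rule). *Suppose (H) fails. For every rule there is a process in $\mathcal C(q,\chi)$ for which, almost surely, one of the following holds along an infinite sequence of dates:*

- *$c_n\to0$;*
- *$c_n\to1$ and $|I_n|/\sqrt{m_n}\to\infty$.*

*The process can be taken 1-dependent if $\liminf m_n/n^{2/q}=0$, and bounded otherwise.*

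In particular, a rule whose intervals have length $O(\sqrt{m_n})$ has $\liminf c_n=0$ a.s. on that process. The bounded examples contain no large observations. In them, a rare pattern in the past sets off a small drift that lasts for a fixed fraction of the horizon.

### 3.3. Quantile consistency

**Theorem 3.4** (Empirical quantiles). *If (H) holds and $m_n\log\log n/n\to0$, then the QTL interval is pathwise valid for every process in $\mathcal C(q,\chi)$.*

No density assumption is needed. Note that (H) always implies $\liminf m_n/n^{2/q}>0$, because the terms of a convergent decreasing series are $o(1/n)$. Hence for $q\le6$, no horizon in KCW's range $m^3/n\to0$ admits a rule that is pathwise valid over the class. This does not contradict their quantile results, which are statements in probability.

## 4. Asymptotic results in presence of covariates

Let $(x_{ij})_{i,j\ge1}$ be a known deterministic array with $|x_{ij}|\le1$. At date $n$, model (1.1) uses its first $p_n\ge3$ columns, where $p_n$ is non-decreasing and $\log p_{2n}=O(\log p_n)$. The vector $\beta$ may depend on $n$ and has support $J$ of size $s_n$. We use the restricted eigenvalue condition of Bickel et al. (2009): for a fixed $\kappa>0$,
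$$n^{-1}\sum_{i\le n}(x_i^Tu)^2\ge\kappa^2|u_J|_2^2\quad\text{whenever } |u_{J^c}|_1\le3|u_J|_1. \tag{4.1}$$
Let $\Gamma_n=\max_{j\le p_n}\max_{0\le t\le n}|\sum_{i=t+1}^{t+m_n}x_{ij}|$.

**Theorem 4.1** (LASSO). *Assume (4.1) and the conditions of Theorem 3.4. Take $\lambda_n=(n^{-1}\log p_n)^{1/2}\log n$. If $s_n\lambda_n\Gamma_n=o(\sqrt{m_n})$, then (2.1) is pathwise valid for all errors in $\mathcal C(q,\chi)$.*

Since $\Gamma_n\le m_n$, it suffices that $s_n^2m_n\log p_n\log^2n=o(n)$. Condition (H) cannot be weakened for any estimator, by Theorem 3.3 with $\beta=0$.

## 5. Discussion

Over the class $\mathcal C(q,\chi)$, either the horizon is long enough for the present state to be ignored, or no use of the data restores pathwise validity. Condition (H) separates the two cases.

The lower bound is a worst-case statement, so a correctly specified parametric model may allow shorter horizons. Its examples have singular marginal laws, and we have not determined whether a smooth predictive density changes part (d) of Theorem 3.2. We also do not claim that the upper restriction on $m_n$ in Theorem 3.4 is sharp.

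## References

Bailey, D. H. (1976). *Sequential schemes for classifying and predicting ergodic processes.* Ph.D. thesis, Stanford University.

Bellow, A., R. Jones, and J. Rosenblatt (1990). Convergence for moving averages. *Ergodic Theory Dynam. Systems 10*, 43–62.

Bickel, P. J., Y. Ritov, and A. B. Tsybakov (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist. 37*, 1705–1732.

Blackwell, D. and L. Dubins (1962). Merging of opinions with increasing information. *Ann. Math. Statist. 33*, 882–886.

Boucheron, S., O. Bousquet, G. Lugosi, and P. Massart (2005). Moment inequalities for functions of independent random variables. *Ann. Probab. 33*, 514–560.

Cuny, C. and F. Merlevède (2014). On martingale approximations and the quenched weak invariance principle. *Ann. Probab. 42*, 760–793.

Dedecker, J., F. Merlevède, and M. Peligrad (2014). A quenched weak invariance principle. *Ann. Inst. H. Poincaré Probab. Statist. 50*, 872–898.

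Gallesco, C. and S. Popov (2012). Random walks with unbounded jumps among random conductances I: Uniform quenched CLT. *Electron. J. Probab. 17*.

Györfi, L., G. Morvai, and S. Yakowitz (1998). Limits to consistent on-line forecasting for ergodic time series. *IEEE Trans. Inform. Theory 44*, 886–892.

Hannan, E. J. (1979). The central limit theorem for time series regression. *Stochastic Process. Appl. 9*, 281–289.

He, S. and Y. Yang (2026). Conformal prediction for multi-step forecasting: Conditional coverage and sharp score calibration rates. arXiv:2611.12004.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc. 58*, 13–30.

Karmakar, S., M. Chudý, and W. B. Wu (n.d.). Prediction intervals in high-dimensional regression. Manuscript.

Karmakar, S., M. Chudý, and W. B. Wu (2022). Long-term prediction intervals with many covariates. *J. Time Series Anal. 43*. arXiv:2012.08223.

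Lai, T. L. (1974). Limit theorems for delayed sums. *Ann. Probab. 2*, 432–440.

Latała, R. and K. Oleszkiewicz (2000). Between Sobolev and Poincaré. *Lecture Notes in Math. 1745*, 147–168.

Liu, W. and Z. Lin (2009). Strong approximation for a class of stationary processes. *Stochastic Process. Appl. 119*, 249–280.

Liu, W., H. Xiao, and W. B. Wu (2013). Probability and moment inequalities under dependence. *Statist. Sinica 23*, 1257–1272.

Morvai, G. and B. Weiss (2005). Forward estimation for ergodic time series. *Ann. Inst. H. Poincaré Probab. Statist. 41*, 859–870.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab. 22*, 1679–1706.

Ryabko, B. Ya. (1988). Prediction of random sequences and universal coding. *Problems Inform. Transmission 24*, 87–96.

Wu, W. B. (2005). Nonlinear system theory: Another look at dependence. *Proc. Natl. Acad. Sci. USA 102*, 14150–14154.

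Wu, W. B. and M. Woodroofe (2004). Martingale approximations for sums of stationary processes. *Ann. Probab. 32*, 1674–1690.

Wu, W. B. and Y. N. Wu (2016). Performance bounds for parameter estimates of high-dimensional linear models with correlated errors. *Electron. J. Stat. 10*, 352–379.

Zhai, P. S., M. Cheng, and W. B. Wu (2026). Valid and efficient split conformal regression for time series. arXiv:2609.33866.

Zhou, Z., Z. Xu, and W. B. Wu (2010). Long-term prediction intervals of time series. *IEEE Trans. Inform. Theory 56*, 1436–1446.

## Appendix A - Proofs

Constants $c,C>0$ may depend on the process and on fixed parameters, but not on dates or scales.

### A.1. Preliminary inequalities

We use three standard facts. First, for $F\in L^q$ and any index set $A$, Burkholder's inequality gives
$$\|F-E(F\mid\epsilon_j,\ j\notin A)\|_q^2\le C\sum_{j\in A}\|F-F^{(j)}\|_q^2. \tag{A.1}$$

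Second, let $e_i^{[L]}=E(e_i\mid\epsilon_{i-L+1},\dots,\epsilon_i)$ and $e_i^{[0]}=0$. Then (Liu and Lin, 2009)
$$\Big\|\max_{t\le N}\Big|\sum_{i=1}^t(e_i-e_i^{[L]})\Big|\Big\|_q\le C\sqrt N\,\Theta_L. \tag{A.2}$$
Indeed, for each $l$ the variables $e_i^{[l+1]}-e_i^{[l]}$ are reverse martingale differences in $i$ with norm at most $\delta_l$. Apply the inequalities of Doob and Burkholder and sum over $l\ge L$.

Third, by Blackwell and Dubins (1962),
$$0\le U_n\le1,\ \ U_n\to0\text{ a.s.}\quad\Longrightarrow\quad E(U_n\mid\mathcal G_n)\to0\text{ a.s.} \tag{A.3}$$

The next lemma is the source of the logarithm in (H). It adapts the classical passage from a log-Sobolev inequality to a bound for functions with small support.

**Lemma A.1.** *Let $f\ge0$ be a function of the innovations in $L^q$, and put $\gamma_j=\|f-f^{(j)}\|_q$. If $P(f>0)\le e^{-\ell}$ with $\ell\ge1$, then*
$$\|f\|_q\le C_q\Big\{\ell^{-1/2}\Big(\sum_j\gamma_j^2\Big)^{1/2}+\Big(\sum_j\gamma_j^q\Big)^{1/q}\Big\}.$$

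*Proof.* Let $E_j$ integrate out $\epsilon_j$. For $1<r\le2$ and $0\le Z\in L^r$,
$$EZ^r-(EZ)^r\le\sum_jE[Z^r-(E_jZ)^r]$$
(Latała and Oleszkiewicz, 2000; Boucheron et al., 2005, Theorem 1). For infinitely many variables, apply the finite version given $(\epsilon_j)_{|j|>N}$ and let $N\to\infty$. By convexity and symmetry, the $j$-th term is at most
$$rE[Z^{r-1}(Z-E_jZ)]=rE\big[(Z-Z^{(j)})(Z^{r-1}-(Z^{(j)})^{r-1});\ Z^{(j)}<Z\big].$$

Take $r=1+1/\ell$ and $Z=f^{q/r}$. Hölder's inequality gives $(EZ)^r\le P(f>0)^{r-1}EZ^r\le e^{-1}Ef^q$. With $s=f^{(j)}/f<1$, the last integrand above equals
$$f^q(1-s^{q/r})(1-s^{q(r-1)/r}).$$
If $s\ge1/2$, then $1-s^b\le2b(1-s)$ for $b>0$, so the integrand is at most $4q^2\ell^{-1}f^{q-2}(f-f^{(j)})^2$. If $s<1/2$, it is at most $2^q|f-f^{(j)}|^q$. By Hölder's inequality again,
$$\|f\|_q^q\le C\ell^{-1}\|f\|_q^{q-2}\sum_j\gamma_j^2+C\sum_j\gamma_j^q,$$
which implies the claim. □

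**Lemma A.2.** *For each $k\ge1$, divide the positive integers into consecutive blocks of length $d_k$, and let $B_k(n)$ be the block containing $n$. Let $Z_{k,B}\ge0$ have the same law for all blocks $B$, with $\sum_kEZ_{k,B}^q/d_k<\infty$. Then*
$$\sup_k\frac{Z_{k,B_k(n)}}{(n+d_k)^{1/q}}\to0\quad\text{a.s.}$$

*Proof.* For $\eta>0$ we have $\sum_{b\ge1}P(Z_{k,B}^q>\eta bd_k)\le EZ_{k,B}^q/(\eta d_k)$. So almost surely there are only finitely many pairs $(k,b)$ for which the $b$-th block has $Z^q_{k,B}>\eta bd_k$. These blocks contain finitely many dates. Finally, $bd_k\le n+d_k$ when $n$ lies in the $b$-th block. □

### A.2. The effect of the past at one scale

In Sections A.2 and A.3 we assume $\chi\le\chi_0$. This loses nothing, since $\mathcal C(q,\chi)\subset\mathcal C(q,\chi_0)$ for larger $\chi$ and the horizon condition is the same.

Let $e_i^{*n}$ be $e_i$ with all $\epsilon_j$, $j\le n$, replaced by independent copies. Then $S_{n,m}^*=\sum_{i=n+1}^{n+m}e_i^{*n}$ is independent of $\mathcal F_n$ and distributed as $S_{0,m}$. With $W_{n,m}=E(|S_{n,m}-S_{n,m}^*|\mid\mathcal F_n)$, Markov's inequality gives, for every $\eta>0$,
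$$\Delta_{n,m}\le \frac{W_{n,m}}{\eta\sqrt m}+\frac\eta\sigma+\sup_x|P(S_{0,m}\le x\sqrt m)-\Phi(x/\sigma)| .$$
For $k\ge1$ put $L_k=2^{k-1}$ and
$$X_{k,n}=E\Big(\max_{L_k\le t<2L_k}\Big|\sum_{i=n+L_k}^{n+t}(e_i-e_i^{*n})\Big|\ \Big|\ \mathcal F_n\Big),\qquad Y_{k,n}=\big(X_{k,n}-L_k^{(1-\chi)/2}\big)_+ .$$
Then $W_{n,m}\le Cm^{(1-\chi)/2}+\sum_{k:L_k\le m}Y_{k,n}$. When $m_n\to\infty$, statement (3.1) therefore follows from
$$\sup_{m\ge m_n}m^{-1/2}\sum_{k:L_k\le m}Y_{k,n}\to0\quad\text{a.s.} \tag{A.4}$$

**Lemma A.3.** *Let $L=L_k$, and let $B$ be an interval of at most $L$ dates starting at $n_0$. Put $Y_{k,B}=\max_{n\in B}Y_{k,n}$ and $\gamma_j=\|Y_{k,B}-Y_{k,B}^{(j)}\|_q$. Then, for $R\ge L$,*
$$\gamma_j\le CL^{-\chi},\qquad \sum_{j<n_0-R}\gamma_j^2\le CLR^{-2\chi},\qquad \|Y_{k,B}\|_q\le CL^{1/2-\chi}k^{-1/2}.$$

*Proof.* Let $T=[n_0+L,n_0+3L)$. Let $M$ be the largest absolute sum of $e_i-e_i^{[L]}$ over a subinterval of $T$. For $i\ge n+L$, the variable $e_i^{[L]}$ involves no $\epsilon_j$ with $j\le n$. Hence $X_{k,n}\le E(M\mid\mathcal F_n)+EM$ for $n\in B$. Doob's inequality and (A.2) give $\|\max_{n\in B}X_{k,n}\|_q\le CL^{1/2-\chi}$, and so
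$$P(Y_{k,B}>0)\le CL^{-q\chi/2}.$$

Replacing $\epsilon_j$ leaves $X_{k,n}$ unchanged if $j>n$, and leaves $e_i^{*n}$ unchanged if $j\le n$. Thus, for all $n\in B$,
$$|X_{k,n}-X_{k,n}^{(j)}|\le E\Big(\sum_{i\in T,\ i-j\ge L}|e_i-e_i^{(j)}|\ \Big|\ \mathcal F_n\vee\sigma(\epsilon_j')\Big).$$
By Doob's inequality, $\gamma_j\le C\sum_{i\in T,\,i-j\ge L}\delta_{i-j}$. Therefore $\gamma_j\le C\Theta_L$ and $\sum_j\gamma_j\le CL\Theta_L$. Over $j<n_0-R$, both bounds hold with $R^{-\chi}$ in place of $\Theta_L$. This proves the first two claims, and also
$$\sum_j\gamma_j^2\le CL^{1-2\chi},\qquad \sum_j\gamma_j^q\le CL^{1-q\chi}.$$
For large $k$, Lemma A.1 with $\ell=ck$ gives the third claim. The remaining $k$ are absorbed in $C$. □

### A.3. Sufficiency

*Proof that (H) implies (3.1) when $\chi<\chi_0$.* Split a block $B$ of $L_K$ dates into blocks of length $L_k$. Lemma A.3 gives
$$\Big\|\max_{n\in B}\sum_{k\le K}Y_{k,n}\Big\|_q\le C\sum_{k\le K}(L_K/L_k)^{1/q}L_k^{1/2-\chi}k^{-1/2}\le CL_K^{1/2-\chi}K^{-1/2}.$$
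Let $N_K=\#\{n:m_n<2L_K\}$ and $\eta>0$. Then
$$P\Big(\max_{n\le N_K}\sum_{k\le K}Y_{k,n}>\eta\sqrt{L_K}\Big)\le C\eta^{-q}\Big(1+\frac{N_K}{L_K}\Big)L_K^{-q\chi}K^{-q/2}.$$
This is summable in $K$, because
$$\sum_KN_KL_K^{-1-q\chi}K^{-q/2}=\sum_n\sum_{K:2L_K>m_n}L_K^{-1-q\chi}K^{-q/2}\le C\sum_nm_n^{-1-q\chi}(\log m_n)^{-q/2}.$$
If $m\ge m_n$ and $L_K\le m<2L_K$, then $n\le N_K$. So the Borel–Cantelli lemma gives (A.4). □

*Proof that (H) implies (3.1) when $\chi=\chi_0$.* Now $L^{1/2-\chi}=L^{1/q}$, and the sum over scales is no longer geometric. We show that at any one date only a few neighbouring scales can be large.

*Step 1: each scale is small.* Apply Lemma A.2 to $k^{\chi/2}Y_{k,B}$ with blocks of length $L_k$. By Lemma A.3, its series is at most $C\sum_kk^{-1/2-q/4}<\infty$. Hence there are $\xi_n\to0$ a.s. with
$$Y_{k,n}\le\xi_nk^{-\chi/2}(n+L_k)^{1/q}\quad\text{for all }k. \tag{A.5}$$
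Fix $\rho\in(2/q,1)$. For $m>n^\rho$, (A.5) bounds the sum in (A.4) by $C\xi_nm^{1/(q\rho)}\log m=o(\sqrt m)$. Since $\sqrt{m_n}\ge cn^{1/q}$, it remains to prove
$$\sum_{k:L_k\le n^\rho}Y_{k,n}=o(n^{1/q})\quad\text{a.s.} \tag{A.6}$$

*Step 2: localization.* Let $\mu=3/\chi$ and $\nu=(3+\mu/q)/\chi$. Put $d_k=\lceil L_kk^{-\mu}\rceil$ and $R_k=L_kk^\nu$, and from now on use blocks of length $d_k$. For a block $B$ starting at $n_0$, let
$$\tilde Y_{k,B}=E(Y_{k,B}\mid\epsilon_j,\ n_0-R_k\le j<n_0-d_k).$$
The variable $Y_{k,B}$ involves only $j<n_0+d_k$. So (A.1) and Lemma A.3 give
$$\|Y_{k,B}-\tilde Y_{k,B}\|_q\le C\big(d_k^{1/2}L_k^{-\chi}+L_k^{1/2}R_k^{-\chi}\big)\le Cd_k^{1/q}k^{-3}.$$
Lemma A.2, applied to $k^2|Y_{k,B}-\tilde Y_{k,B}|$, yields
$$\sum_{k:L_k\le n}|Y_{k,B_k(n)}-\tilde Y_{k,B_k(n)}|=o(n^{1/q})\quad\text{a.s.} \tag{A.7}$$

*Step 3: distant scales are not large together.* The variable $\tilde Y_{k,B_k(n)}$ involves only those $\epsilon_j$ with $d_k<n-j\le R_k+d_k$. Call $k<k'$ *separated* if $R_k+d_k\le d_{k'}$. The two variables are then independent.

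For $2^h\le n<2^{h+1}$, call $k$ *active* at $n$ if $L_k\le n^\rho$ and $\tilde Y_{k,B_k(n)}>2^{h/q}h^{-2}$. Fix a separated pair. At most $C2^h/d_k$ pairs of blocks occur in this range of $n$, and $E\tilde Y_{k,B}^q\le CL_k$. The probability that both scales are active at a common date in the range is therefore at most
$$C\,\frac{2^h}{d_k}\cdot\frac{L_kL_{k'}h^{4q}}{4^h}\le Ch^{\mu+4q}2^{-(1-\rho)h}.$$
There are $O(h^2)$ pairs of scales. By Borel–Cantelli, for all large $n$ no two active scales are separated.

*Step 4: summation.* Let $k$ be the least active scale at such a date, if there is one. Every other active $k'$ has $d_{k'}<2R_k$. Thus $2^{k'-k}<2(k')^\mu k^\nu$, which forces $k'-k\le C\log(k+1)$. By (A.5), the active scales contribute at most
$$C\xi_nn^{1/q}k^{-\chi/2}\log(k+1)\le C\xi_nn^{1/q}$$
to (A.6). By (A.7), the $O(h)$ inactive scales contribute at most $Cn^{1/q}/h+o(n^{1/q})$. This proves (A.6). □

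*Proof of sufficiency in Theorem 3.1.* Use the notation of Lemma A.3. We can write
$$\sum_{i=n+L}^{n+t}(e_i-e_i^{*n})=\sum_{j\le n}b_{n,t,j}(\epsilon_j-\epsilon_j^*),\qquad |b_{n,t,j}|\le\bar b_j:=\sum_{i\in T,\ i-j\ge L}|a_{i-j}|,$$
where $\bar b_j\le CL^{-\chi}$ and $\sum_j\bar b_j\le CL^{1-\chi}$. Let $U$ be the maximum of $|\sum_jb_{n,t,j}\epsilon_j|$ over the at most $L^2$ pairs $(n,t)$. Then $\max_{n\in B}X_{k,n}\le U+EU$.

Split $\epsilon_j$ according to whether $|\epsilon_j|\le\sqrt L$, and center both parts. This gives $U\le U_1+U_2$. For the bounded parts, Bernstein's inequality gives
$$P(U_1>xL^{1/2-\chi})\le2L^2e^{-cx},\qquad x\ge1 .$$
So $\|(U_1+EU_1-L^{(1-\chi)/2})_+\|_q$ decays faster than any power of $L$. For the other parts, Rosenthal's inequality for non-negative summands gives
$$\|U_2\|_q\le2\Big\|\sum_j\bar b_j|\epsilon_j|\mathbf 1_{|\epsilon_j|>\sqrt L}\Big\|_q\le C\big(L^{(3-q)/2-\chi}+L^{1/q-\chi}\big)\le CL^{1/q-\chi}.$$
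Hence $\|Y_{k,B}\|_q\le CL^{1/q-\chi}$. Lemma A.2, applied to $k^2Y_{k,B}$ with $d_k=L_k$, shows that the sum in (A.4) is $o((n+m)^{1/q})$ uniformly in $m$. This proves (A.4). □

### A.4. Necessity

Let $\epsilon_i$ be uniform on $(0,1)$. From its digits construct independent standard normal variables $\omega_{k,i}$, $k\ge1$. For $k$ in an infinite set $\mathcal K$, we shall build the following objects:

- a finite window $\mathcal N_k$ of dates, the windows being disjoint and increasing in $k$;
- a number $A_k$, with $A_k\to\infty$;
- a centered stationary process $g_{k,i}$ with dyadic rational values, which is a function of finitely many $\omega_{k,j}$, $j<i$;
- a date $\tau_k\in\mathcal N_k\cup\{\infty\}$, with $\{\tau_k=n\}\in\sigma(\omega_{k,1},\dots,\omega_{k,n})$.

They will have three properties.

(i) $\sum_kP(g_{k,0}\ne0)<\infty$, and $\sum_k\Theta_j(g_k)\le C(j+1)^{-\chi}$ for all $j\ge0$.

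(ii) $\sum_kP(\tau_k<\infty)=\infty$, and $\sum_kA_k^{-2}P(\tau_k<\infty)<\infty$.

(iii) Almost surely, for all large $k$ with $\tau_k=n<\infty$,
$$g_{k,1}=\dots=g_{k,n}=0,\qquad g_{k,n+1}+\dots+g_{k,n+m_n}\ge A_k\sqrt{m_n}/2 .$$

**Lemma A.4.** *Given such objects, every rule fails as in Theorem 3.3 on some process in $\mathcal C(q,\chi)$ of the form (A.8) below.*

*Proof.* We first make the innovations observable. Let $b_1,b_2,\dots$ be the binary digits of $\epsilon_i$. Fix a sequence $r(j)$ that takes every positive integer value infinitely often, and put $\zeta_i=\sum_{j\ge1}b_{r(j)}4^{-j}$, so that $E\zeta_i=1/6$. For $\theta\in\{-1,0,1\}^{\mathcal K}$ define
$$e_i=\zeta_i-\tfrac16+\sum_{k\in\mathcal K}\theta_kg_{k,i}. \tag{A.8}$$
By (i), the sum has finitely many non-zero terms a.s., so it is a dyadic rational. Adding it changes only finitely many base-4 digits of $\zeta_i$. Hence $e_i$ determines $\epsilon_i$, and $\{\tau_k=n\}\in\mathcal G_n$ up to null sets.

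By (A.2), $\sigma\ge\mathrm{sd}(\zeta_0)-C\sum_k\Theta_0(g_k)$. This is positive once finitely many indices are dropped from $\mathcal K$. By (i), every process (A.8) then lies in $\mathcal C(q,\chi)$.

Fix $\theta$. For $n\in\mathcal N_k$ put $u=A_k\sqrt{m_n}/6$ and
$$D_{-1}=(-\infty,-2u],\qquad D_0=[-u,u],\qquad D_1=[2u,\infty).$$
Remove the terms $\theta_kg_{k,i}$ from $S_{n,m_n}$. The remainder depends on $(\epsilon_i)_{i>n}$ and on the $\omega_{k',i}$ with $k'\ne k$, so it is independent of $\{\tau_k=n\}$. By (A.2), it exceeds $u$ in absolute value with probability at most $CA_k^{-2}$. By (ii), (iii) and Borel–Cantelli, the events $\{\tau_k=n,\ S_{n,m_n}\notin D_{\theta_k}\}$ occur only finitely often. Now (A.3) gives
$$P(S_{n,m_n}\in D_{\theta_k}\mid\mathcal G_n)\to1\quad\text{a.s. along the dates } n=\tau_k<\infty. \tag{A.9}$$

At such a date, set $\theta_k^\dagger=1$ if $I_n$ misses $D_1$. Otherwise set $\theta_k^\dagger=-1$ if $I_n$ misses $D_{-1}$. In the remaining case $I_n\supset[-2u,2u]$, and we set $\theta_k^\dagger=0$. By (A.9), it suffices to find one $\theta$ for which $\theta_k=\theta_k^\dagger$ infinitely often, almost surely.

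Draw the $\theta_k$ uniformly, independently of each other and of the innovations. The $\tau_k$ are independent, so by (ii) infinitely many are finite. Condition on the innovations. Let $\mathcal K'$ be the infinite set of $k$ for which $\tau_k<\infty$ and the conclusion of (iii) holds, and condition also on $\theta_k$ for $k\notin\mathcal K'$.

For $k\in\mathcal K'$, the data up to $\tau_k$ do not involve any $\theta_{k'}$ with $k'\in\mathcal K'$ and $k'\ge k$. So, given the earlier coordinates, $\theta_k=\theta_k^\dagger$ has probability $1/3$. It therefore occurs infinitely often a.s. By Fubini's theorem, almost every fixed $\theta$ has the required property. □

*Proof of Theorem 3.3.* **Case 1: $\liminf m_n/n^{2/q}=0$.** Choose $N_1\ge2$ and $N_k\ge2N_{k-1}$ with $\sqrt{m_{N_k}}\le4^{-k}N_k^{1/q}$. Put $\mathcal N_k=(N_k/2,N_k]$, $A_k=2^k$ and $h_k=\lceil2^k\sqrt{m_{N_k}}\rceil$. Choose $a=a(k)$ with $P(|\omega_{k,0}|>a)=1/N_k$, and set
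$$g_{k,i}=h_k\,\mathrm{sign}(\omega_{k,i-1})\,\mathbf 1\{|\omega_{k,i-1}|>a\}.$$
Let $n$ be the first positive date with $|\omega_{k,n}|>a$. Put $\tau_k=n$ if $n\in\mathcal N_k$ and $\omega_{k,n}>0$, and $\tau_k=\infty$ otherwise.

We have $\Theta_0(g_k)\le2h_kN_k^{-1/q}\le C2^{-k}$ and $\Theta_2(g_k)=0$, which gives (i). Next, $P(\tau_k<\infty)\ge\frac14(1-1/N_k)^{N_k}\ge1/16$, which gives (ii). Finally, $|\omega_{k,0}|\le a$ for all large $k$ a.s., which gives (iii). The process (A.8) is 1-dependent.

**Case 2: $m_n\ge cn^{2/q}$, $\chi<\chi_0$, and the series in (H) diverges.**

*Choice of scales.* Let
$$N_k=\#\{n:m_n<2^{k+1}\}\le C2^{kq/2},\qquad v_k=N_k2^{-k(1+q\chi)}k^{-q/2}.$$
Then $\sum_kv_k=\infty$. If $N_k<2N_{k-1}$, then $v_k\le2^{-q\chi}v_{k-1}$. So the series still diverges over the set $\mathcal K$ of large $k$ with $N_k\ge2N_{k-1}$ and $v_k\ge k^{-2}$. For $k\in\mathcal K$ put
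$$w_k=\min(1,v_k),\qquad A_k^q=1+\sum_{j\in\mathcal K,\,j\le k}w_j\le k+1,\qquad \mathcal N_k=(N_k/2,N_k].$$
By the Abel–Dini theorem,
$$\sum_{k\in\mathcal K}w_kA_k^{-q}=\infty,\qquad\sum_{k\in\mathcal K}w_kA_k^{-q-2}<\infty. \tag{A.10}$$
Fix $k\in\mathcal K$ and write $\omega_i=\omega_{k,i}$, $L=2^{k-2}$ and $\pi=Lw_k/(2N_kA_k^q)$. Then $4L\le m_n<8L$ on $\mathcal N_k$, $N_k/L\to\infty$, and
$$L^{-C}\le\pi\le2^{-kq\chi}k^{-q/2}A_k^{-q}. \tag{A.11}$$

*The rare pattern.* Let $Z_s=L^{-1/2}(\omega_{s-L+1}+\dots+\omega_s)$. Choose $a$ with $P(\max_{1\le s\le L}Z_s>a)=\pi$. Lowering all these $Z_s$ by $k^{-1/2}$ amounts to shifting $2L-1$ standard normal coordinates by a vector of norm at most $\sqrt{2/k}$. By the Neyman–Pearson lemma,
$$P\Big(\max_{1\le s\le L}Z_s>a+k^{-1/2}\Big)\ge\Phi\big(\Phi^{-1}(\pi)-\sqrt{2/k}\big)\ge c\pi. \tag{A.12}$$
The last step uses $|\Phi^{-1}(\pi)|\le C\sqrt k$ and $\Phi'(x)/\Phi(x)\le|x|+1$.

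*The drift.* Let $h_k$ be the power of 2 in $[A_k/\sqrt L,\ 2A_k/\sqrt L)$, and define
$$\varphi(z)=L^{-1}\big\lfloor L\min\{1,\sqrt k\,(z-a)_+\}\big\rfloor,\qquad V_t=\varphi\Big(\max_{t-8L<s\le t}Z_s\Big),$$
$$g_{k,i}=h_k(V_{i-2L}-V_{i-10L}).$$
This process is centered and takes dyadic rational values. Since $\sum_kh_k<\infty$, the process (A.8) is bounded.

*Property (i).* We have $P(V_0>0)\le8\pi$, which is summable in $k$. The variable $V_0$ depends only on $\omega_j$, $-9L<j\le0$, and
$$|V_0-V_0^{(j)}|\le\sqrt{k/L}\,(1+|\omega_j-\omega_j'|)\,\mathbf 1\{V_0>0\text{ or }V_0^{(j)}>0\}.$$
Let $U=\sum_{-9L<j\le0}(1+|\omega_j|^q)$. By (A.11), there is a fixed $r\ge2$ with $\pi^{-1/r}\le\sqrt L$. Hölder's inequality and $\|U-EU\|_r\le C\sqrt L$ give
$$E(U;V_0>0)\le CL\pi+C\sqrt L\,\pi^{1-1/r}\le CL\pi .$$
By the symmetry between $\omega_j$ and $\omega_j'$, it follows that $\sum_j\|V_0-V_0^{(j)}\|_q^q\le C(k/L)^{q/2}L\pi$. Hölder's inequality over the $9L$ indices and (A.11) then give
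$$\Theta_0(g_k)\le Ch_k\sqrt{kL}\,\pi^{1/q}\le C2^{-k\chi}.$$
Also $\Theta_j(g_k)=0$ for $j\ge19L$. Summing over $k$ proves (i).

*Property (ii).* Say that a multiple $n\in\mathcal N_k$ of $L$ *qualifies* if
$$\max_{n-L<s\le n}Z_s>a+k^{-1/2}\qquad\text{and}\qquad\max_{L\le s\le n-2L}Z_s\le a .$$
Let $\tau_k$ be the first qualifying date, or $\infty$ if there is none. The two events involve disjoint subsets of $\omega_1,\dots,\omega_n$. The second has probability at least $1-\pi N_k/L\ge1/2$. By (A.12), each multiple qualifies with probability of order $\pi$. At most two multiples can qualify. Hence
$$P(\tau_k<\infty)\asymp\pi N_k/L\asymp w_kA_k^{-q},$$
and (A.10) gives (ii).

*Property (iii).* Almost surely, for all large $k$, we have $Z_s\le a$ for $-18L<s<L$, since this fails with probability at most $19\pi$. If also $\tau_k=n$, then $V_t=0$ for $-10L<t\le n-2L$, and $V_t=1$ for $n\le t\le n+7L$. Thus $g_{k,i}=0$ for $1\le i\le n$. Moreover $g_{k,i}\ge0$ for $n<i\le n+8L$, and $g_{k,i}=h_k$ for $n+2L\le i\le n+4L$. The sum over the horizon is at least $2Lh_k\ge A_k\sqrt{m_n}/2$.

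In both cases Lemma A.4 completes the proof. □

*Proof of necessity in Theorem 3.1.* Take $N_k$, $\mathcal N_k$ and $h_k$ from Case 1. Give $\epsilon_0$ mass $1/(2N_k)$ at each of $\pm h_k$, and put the remaining mass at 0. Then $\epsilon_0\in L^q$. For $e_i=\epsilon_i+\epsilon_{i-1}$, the variable $S_{n,m}-\epsilon_n$ is centered, independent of $\mathcal F_n$, and has variance $O(m)$. By Borel–Cantelli, infinitely many windows $\mathcal N_k$ contain a date with $|\epsilon_n|=h_k\ge2^k\sqrt{m_n}$. Hence $\limsup\Delta_{n,m_n}=1$ a.s. □

### A.5. The estimated intervals

**Lemma A.5.** *Let the process be in $\mathcal C(q,\chi)$. If $m_n\ge n^c$ eventually for some $c>0$, and $m_n\log\log n/n\to0$, then $\hat Q_{n,m_n}(u)/\sqrt{m_n}\to\sigma z_u$ a.s. for $0<u<1$.*

*Proof.* Fix a Lipschitz function $\phi$ with $|\phi|\le1$, and let $\bar\phi$ be its mean under $N(0,\sigma^2)$. Fix $\eta\in(0,1)$ and put $\rho=1+\eta$. For large $l$ let
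$$U_{t,l}=\max_{\rho^l\le m<\rho^{l+1}}\phi(S_{t,m}/\sqrt m).$$
Let $\tilde U_{t,l}$ be the same quantity computed from $e^{[L]}$, with $L=\lceil\rho^l\rceil$. By (A.2) and the CLT, with $C$ free of $\eta$,
$$E|U_{t,l}-\tilde U_{t,l}|\le C\rho^{-l\chi},\qquad \limsup_lE\tilde U_{0,l}\le\bar\phi+C\sqrt\eta .$$
The sequence $(\tilde U_{t,l})_t$ is $3L$-dependent. Hoeffding's (1963) inequality for finitely dependent variables and Markov's inequality give, for $N=\lceil\rho^j\rceil\ge4L$,
$$P\Big(N^{-1}\sum_{0\le t<N}U_{t,l}>E\tilde U_{0,l}+2\eta\Big)\le\exp(-c\eta^2\rho^{j-l})+C\eta^{-1}\rho^{-l\chi}.$$

Consider the pairs $(j,l)$ for which some $n$ has $\rho^j\le n<\rho^{j+1}$ and $\rho^l\le m_n<\rho^{l+1}$. For each large $j$ there are $O(j)$ of them. They satisfy $l\ge c'j$, and $\rho^{j-l}/\log j\to\infty$ uniformly. So the bounds are summable over these pairs.

Changing the averaging range to $0\le t\le n-m_n$ costs at most $2\eta+o(1)$. Letting $\eta\downarrow0$ along a sequence, we obtain
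$$\limsup_n\frac1{n-m_n+1}\sum_{t=0}^{n-m_n}\phi(S_{t,m_n}/\sqrt{m_n})\le\bar\phi\quad\text{a.s.}$$
Apply this to $\pm\phi$ in a countable convergence-determining family. The empirical law converges weakly to $N(0,\sigma^2)$ a.s., and so its quantiles converge. □

*Proof of Theorems 3.2 and 3.4.* Suppose (3.1) holds, and that $I_n$ is $\mathcal G_n$-measurable with endpoints $(\pm\sigma z_{1-\alpha/2}+o(1))\sqrt{m_n}$ a.s. Then $P(S_{n,m_n}\in I_n\mid\mathcal F_n)\to1-\alpha$ a.s., and (A.3) gives pathwise validity.

Section A.3 proves (a)⇒(b). Lemma A.5 at horizon $\lfloor\sqrt n\rfloor$ gives $\hat\sigma_n\to\sigma$ a.s., so (b)⇒(c). The implication (c)⇒(d) is trivial, and (d)⇒(a) follows from Theorem 3.3. Theorem 3.4 follows from (b) and Lemma A.5 at horizon $m_n$. □

*Proof of Theorem 4.1.* Martingale differences in $\ell^r$, $r\ge2$, satisfy $E|\sum_iD_i|_r^2\le(r-1)\sum_iE|D_i|_r^2$ (Pinelis, 1994). Use this with $r=2\log p$ in the proof of (A.2). It gives
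$$\Big\|\max_{t\le N}\max_{j\le p}\Big|\sum_{i\le t}x_{ij}e_i\Big|\Big\|_2\le C\sqrt{N\log p}.$$
Chebyshev's inequality along $N=2^h$ and Borel–Cantelli show that $\max_{j\le p_n}|n^{-1}\sum_{i\le n}x_{ij}e_i|\le\lambda_n/4$ eventually, a.s.

On this event, as in Bickel et al. (2009), the vector $u=\hat\beta-\beta$ satisfies
$$n^{-1}\sum_{i\le n}(x_i^Tu)^2+\tfrac12\lambda_n|u|_1\le2\lambda_n|u_J|_1 .$$
With (4.1), this gives $|u|_1\le8s_n\lambda_n/\kappa^2$. Therefore
$$\max_{0\le t\le n}\Big|\sum_{i=t+1}^{t+m_n}x_i^Tu\Big|\le\Gamma_n|u|_1=o(\sqrt{m_n})\quad\text{a.s.}$$
So (2.1) covers its target exactly when $S_{n,m_n}$ lies in a $\mathcal G_n$-measurable interval whose endpoints are within $o(\sqrt{m_n})$ of the QTL endpoints. Since $\sigma(y_1,\dots,y_n)=\mathcal G_n$, the previous proof applies. □
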